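# Analysis of Relaxed ADMM with Non-symmetric Red-Black Gauss–Seidel Preconditioning: A Sharp Square-Root Law with Applications to Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed ADMM converges for every penalty parameter $r$ when its linear subproblem is replaced by any number of symmetric red-black Gauss–Seidel sweeps. We ask how many ordinary sweeps, which lack only the last red half-sweep, give the same guarantee. For denoising on two-dimensional grids with relaxation parameter $\rho\in(0,2)$, we prove that $n\ge4$ sweeps suffice as soon as $n>\rho\sqrt{r/(2(2-\rho))}$. This holds for every grid and every convex regularizer of the gradient. The bound is asymptotically sharp, including its constant. For total variation it is sharp up to an absolute factor: we construct images on which the anisotropic iteration does not converge and the isotropic one is unstable.

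## 1 Introduction

When the alternating direction method of multipliers (ADMM) is used for image denoising, most of the work goes into a linear system. In practice its solution is often replaced by a few relaxation sweeps. We study this practice for the problem

$$\min_{u\in X,\;p\in Y}\ \tfrac12\|u-f\|^2+G(p),\qquad\text{subject to}\quad Au=p. \tag{1.1}$$

Here $X=X_R\oplus X_B$ and $Y$ are Euclidean spaces, and $G$ is proper, convex and lower semi-continuous. The restrictions of $A$ to the "red" and "black" subspaces satisfy $\|A_R\|^2,\|A_B\|^2\le d$. We assume that the Lagrangian

$$\mathcal L(u,p,\bar\lambda)=\tfrac12\|u-f\|^2+G(p)+\langle\bar\lambda,Au-p\rangle$$

has a saddle-point $x^*=(u^*,p^*,\bar\lambda^*)$. Following Sun [12], the "partial" gap at $x=(u,p,\bar\lambda)$ is $\mathfrak G_{x^*}(x)=\mathcal L(u,p,\bar\lambda^*)-\mathcal L(u^*,p^*,\bar\lambda)$.

In the main example, $A=\nabla$ is the forward difference gradient on a rectangular grid with Neumann boundary conditions. Then $Y$ is the space of edge fields, the pixels are coloured like a checkerboard, and $d=4$.

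For $r>0$ and $\rho\in(0,2)$, consider the iteration

$$\left\{\begin{aligned}u^{k+1}&=\operatorname{RBGS}^n\big(u^k,\ f+A^*(rp^k-\bar\lambda^k)\big),\\ p^{k+1}&=(rI+\partial G)^{-1}\big[\bar\lambda^k+r\rho Au^{k+1}+r(1-\rho)p^k\big],\\ \bar\lambda^{k+1}&=\bar\lambda^k+r\big(\rho Au^{k+1}+(1-\rho)p^k-p^{k+1}\big).\end{aligned}\right. \tag{rgADMM}$$

Here $\operatorname{RBGS}^n(u^k,b)$ denotes $n$ Gauss–Seidel sweeps for $(I+rA^*A)u=b$, started at $u^k$. Each sweep solves for the red block and then for the black block.

One more red update would turn these into $n$ *symmetric* sweeps. This gives the relaxed and preconditioned ADMM of [12], which builds on [1, 2] and converges for all $r$, $\rho$ and $n\ge1$. The proof needs the preconditioner to be self-adjoint. We therefore ask: **how many sweeps does it take to make up for the missing half-sweep?**

Non-symmetric sweeps, in lexicographic order, already appear in the split Bregman method [5]. The classical theory covers exact solves or summable errors [4, 11]. For $n=\rho=1$, (rgADMM) is a three-block ADMM. Such schemes can diverge [3], even with an identity third block [13], while strong convexity and a small penalty restore convergence [8]. The closest result for a fixed number of inner iterations is due to Liu, Xu and Yin [9], who control the norm of the inner residual. An argument of that type requires $n$ of order $r$ here; see Remark 2.1.

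Our contributions concern the number

$$r_n=\frac{8(2-\rho)}{d\rho^2}\,n^2. \tag{1.2}$$

First, for $n\ge4$ and $r<r_n$, we prove that (rgADMM) converges, is stable, and keeps the ergodic rate of [12]. Thus $O(\sqrt r)$ sweeps suffice, although on large grids their combined contraction factor tends to $1$ as $r\to\infty$. Second, for $A=\nabla$ we show that the constant in (1.2) cannot be increased for any $\rho$. Third, we show that total variation (TV) denoising itself fails before $145\,r_n$ when $n$ is large. To our knowledge, neither the order $\sqrt r$ nor a matching lower bound was known.

Section 2 proves convergence, Section 3 proves sharpness of the constant, and Section 4 treats TV denoising.

## 2 Relaxed ADMM with non-symmetric sweeps

Throughout, let

$$\mu=1/r,\qquad h=1/\rho,\qquad\kappa=h-\tfrac12>0,\qquad\mu_n=1/r_n=\frac d{16h\kappa n^2}.$$

Inner products on complexified spaces are linear in the first argument. With $W=-A_R^*A_B$, write

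$$T=\mu I+A^*A=\begin{pmatrix}D_R&-W\\-W^*&D_B\end{pmatrix},\qquad D=\operatorname{diag}(D_R,D_B),\qquad E=D_B^{-1}W^*D_R^{-1}W.$$

The operator $H=D_R^{-1/2}WD_B^{-1/2}$ has norm at most $d/(d+\mu)$, and $E=D_B^{-1/2}H^*HD_B^{1/2}$. So $E$ is self-adjoint for the $D_B$-inner product, with spectrum in $[0,1)$. Define

$$g_n(t)=\frac{nt^{n-1}}{1+t+\dots+t^{n-1}},\qquad K=\frac1n\begin{pmatrix}0&Wg_n(E)\\0&0\end{pmatrix}.$$

On $[0,1]$ we have

$$t^{n-1}\le g_n(t)\le\min\{1,nt^{n-1}\}. \tag{2.1}$$

**Lemma 2.1.** *The result of $n$ sweeps for $Tv=b$, started at $u$, is the unique solution $u^+$ of $Tu^++K(u^+-u)=b$. Moreover $\|K\|\le d/n$, and for complex $u$ the number $w=\langle Ku,u\rangle$ satisfies*

$$|w|\le\frac d{2n}\|u\|^2,\qquad|w|-\operatorname{Re}w\le\frac1{2n}\langle Tu,u\rangle. \tag{2.2}$$

*Proof.* The black increments of successive sweeps satisfy $\Delta_{j+1}=E\Delta_j$. Hence $\Delta_n=n^{-1}g_n(E)(u_B^+-u_B)$. The residual $b-Tu^+$ has black part zero and red part $W\Delta_n$, which gives the equation. Taking $u=0$ shows that $T+K$ is onto, hence invertible.

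The identity $Wg_n(E)=D_R^{1/2}Hg_n(H^*H)D_B^{1/2}$ gives $\|K\|\le d/n$. The first inequality follows from $|w|\le\|K\|\|u_R\|\|u_B\|$.

Let $s_j$ be the singular values of $H$. Let $a_j,b_j$ be the coordinates of $D_R^{1/2}u_R$ and $D_B^{1/2}u_B$ along its singular vectors, and put $w_j=s_jb_j\bar a_j$. Then $nw=\sum g_n(s_j^2)w_j$, and

$$\langle Tu,u\rangle\ge\sum_j\big(|a_j|^2+|b_j|^2-2\operatorname{Re}w_j\big)\ge2\sum_j(|w_j|-\operatorname{Re}w_j)\ge2n(|w|-\operatorname{Re}w).\qquad\square$$

Every iteration produces $\bar\lambda^k\in\partial G(p^k)$. After discarding the starting point, we may assume this for $k=0$ too. Fix a saddle-point. In the proofs, $u^k,p^k,\lambda^k$ stand for the errors $u^k-u^*$, $p^k-p^*$ and $(\bar\lambda^k-\bar\lambda^*)/r$. With $z^k=p^k+\lambda^k$ and $q^k=Au^{k+1}-p^k$, the iteration consists of the linear equations

$$\mu u^{k+1}+K(u^{k+1}-u^k)+A^*(\lambda^k+q^k)=0,\qquad z^{k+1}=z^k+\rho q^k, \tag{2.3}$$

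and the inclusion $\lambda^k\in\partial G_0(p^k)$, where

$$G_0(p)=\big(G(p^*+p)-G(p^*)-\langle\bar\lambda^*,p\rangle\big)/r\ \ge\ 0=G_0(0).$$

Pairing (2.3) with $u^{k+1}$ gives

$$\frac{\|z^{k+1}\|^2-\|z^k\|^2}{2\rho}+\Big(1-\frac\rho2\Big)\|q^k\|^2+\langle\lambda^k,p^k\rangle+\mu\|u^{k+1}\|^2+\langle K(u^{k+1}-u^k),u^{k+1}\rangle=0. \tag{2.4}$$

Since $K$ is not self-adjoint, the last term does not telescope. We analyse it by frequencies.

Call a complex triple $(u,p,\lambda)$ a *mode* for $\zeta\ne0$ if $(u^{k+1},p^k,\lambda^k)=\zeta^k(u,p,\lambda)$ solves (2.3). Put

$$\delta=1-\zeta^{-1},\qquad\sigma=h(\zeta-1),\qquad z=p+\lambda,\qquad y=\lambda+\sigma z.$$

Then modes are characterized by

$$Au=p+\sigma z,\qquad A^*y=-(\mu u+\delta Ku). \tag{2.5}$$

For $|\zeta|=1$ we have $1+2\sigma\neq0$. The first equation and the definition of $y$ are then equivalent to

$$(1+2\sigma)p=(1+\sigma)Au-\sigma y,\qquad(1+2\sigma)\lambda=(1+\sigma)y-\sigma Au. \tag{2.6}$$

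Let $\zeta=e^{i\theta}$ and $c=1-\cos\theta$. Set $\omega=\langle\lambda,p\rangle$ and $\eta=\langle y,Au\rangle=-\mu\|u\|^2-\delta w$. Taking the inner product of the two expressions in (2.6), we get

$$\begin{aligned}|1+2\sigma|^2\operatorname{Re}\omega&=(1+4h\kappa c)\operatorname{Re}\eta-2h\kappa c\,\big(\|y\|^2+\|Au\|^2\big),\\ |1+2\sigma|^2\operatorname{Im}\omega&=(1-2hc)\operatorname{Im}\eta+h\sin\theta\,\big(\|y\|^2-\|Au\|^2\big).\end{aligned} \tag{2.7}$$

**Lemma 2.2.** *If $n\ge4$ and $\mu>\mu_n$, then every mode with $|\zeta|=1$ satisfies*

$$|1+2\sigma|^2\operatorname{Re}\langle\lambda,(1+\kappa\delta)p\rangle\le-(\mu-\mu_n)\|u\|^2.$$

*Proof.* Put $\beta=8nh\kappa$ and

$$\gamma=2+(h-1)c\ge1,\qquad\Gamma=2h\kappa c\gamma,\qquad\phi=(1+\kappa c)(1+4h\kappa c)-i\kappa(1-2hc)\sin\theta.$$

Using $\delta=c+i\sin\theta$ and $\sin^2\theta=c(2-c)$, expansion gives

$$\begin{aligned}P:=\operatorname{Re}\phi-\Gamma&=1+\kappa c+2h^2\kappa c^2,\qquad\operatorname{Re}(\phi\delta)=2hc(1+2h\kappa c^2),\\|\phi|^2&=1+\kappa(1+10h)c+8h(2h+1)\kappa^2c^2+16h^3\kappa^2c^3\gamma.\end{aligned}$$

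Add the two lines of (2.7) with weights $1+\kappa c$ and $\kappa\sin\theta$. This shows that the negative of the left-hand side in the lemma equals

$$\mu P\|u\|^2+\Gamma\langle Tu,u\rangle+\operatorname{Re}(\phi\delta w)+2h^2\kappa c^2\|y\|^2.$$

By (2.2) and $P\ge1$, this is at least

$$(\mu-\mu_n)\|u\|^2+(P/\beta+2n\Gamma)|w|+\operatorname{Re}\big((\phi\delta-2n\Gamma)w\big).$$

So it suffices to show $|\phi\delta-2n\Gamma|\le P/\beta+2n\Gamma$. This is clear for $c=0$. For $0<c\le2$, we square and use $|\delta|^2=2c$ and $4n\Gamma=\beta c\gamma$. The claim becomes

$$\frac{2|\phi|^2-\gamma P}c\le\frac{P^2}{\beta^2c^2}+2h\beta\gamma(1+2h\kappa c^2). \tag{2.8}$$

Since $\gamma(1+2h^2c)\ge(2-c/2)(1+c/2)\ge2$, we have $\gamma P\ge\gamma+2\kappa c$. Also

$$16h(2h+1)c\le64h^2c\le32h+32h^3c^2\gamma.$$

Hence the left side of (2.8) is at most

$$\tfrac12+\kappa(32h^2+4h-1)+64h^3\kappa^2c^2\gamma\le\tfrac12+36h^2\kappa+64h^3\kappa^2c^2\gamma.$$

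The right side is at least $\frac1{4\beta^2}+2h\beta+32nh^3\kappa^2c^2\gamma$. For $n\ge4$ we have $36h^2\kappa\le\frac9{16}\cdot2h\beta$. As $2h>1$, it remains to check $\frac1{4\beta^2}+\frac7{16}\beta\ge\frac12$. By the arithmetic-geometric mean inequality, this sum is at least $3(49/4096)^{1/3}>\frac12$. $\square$

We can now prove convergence.

**Theorem 2.1.** *Let $\rho\in(0,2)$, $n\ge4$ and $r<r_n$. Then the iterates $x^k$ of (rgADMM) converge to a saddle-point. For every saddle-point $x^*$,*

$$\sup_k\|x^k-x^*\|\le C\|x^0-x^*\|,\qquad\mathfrak G_{x^*}\Big(\frac1k\sum_{j=1}^kx^j\Big)\le\frac Ck\|x^0-x^*\|^2,$$

*where $C$ does not depend on $G$, $f$ or $x^0$.*

*Proof.* Regard (2.3) as a linear system with state $(u^k,z^k)$, input $\lambda^k$ and output $p^k=z^k-\lambda^k$.

We first show that its zero-input solutions decay geometrically. An eigenvalue on the unit circle gives a mode with $\lambda=0$. Lemma 2.2 gives $u=0$, so $(1+\sigma)p=0$ by (2.5), and $p=0$ because $\zeta\neq1-\rho$. Thus no such eigenvalue exists for any $\mu>\mu_n$. As $\mu\to\infty$, the system matrix tends to $\operatorname{diag}(0,(1-\rho)I)$. By continuity, its spectral radius is below $1$ for all $\mu>\mu_n$.

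Let $e_0=\|u^0\|+\|z^0\|$. Let $(u_\circ^k,p_\circ^k)$ be the zero-input solution with initial state $(u^0,z^0)$. Fix $m$, and let $(\tilde u^k,\tilde p^k)$ be the solution with zero initial state and input $\lambda^0,\dots,\lambda^{m-1},0,0,\dots$. By linearity,

$$\tilde u^{k+1}=u^{k+1}-u_\circ^{k+1},\qquad\tilde p^k=p^k-p_\circ^k\qquad(k<m).$$

This solution decays geometrically, and its Fourier transform is a mode at every point of the unit circle. Set all terms with index $-1$ equal to zero. Lemma 2.2 and Parseval's identity give

$$\sum_{k<m}\langle\lambda^k,\tilde p^k+\kappa(\tilde p^k-\tilde p^{k-1})\rangle\le-\frac{\mu-\mu_n}{(1+4h)^2}\sum_{k\le m}\|\tilde u^k\|^2.$$

The subgradient inequality gives

$$\sum_{k<m}\langle\lambda^k,p^k+\kappa(p^k-p^{k-1})\rangle\ge\kappa G_0(p^{m-1})\ge0.$$

Subtracting and using the decay of $(u_\circ,p_\circ)$, we obtain

$$U_m:=\sum_{k\le m}\|u^k\|^2\le Ce_0^2+Ce_0\max_{k<m}\|\lambda^k\|.$$

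By $\langle\lambda^k,p^k\rangle\ge0$ and (2.4),

$$\|p^k\|^2+\|\lambda^k\|^2\le\|z^k\|^2\le e_0^2+CU_m\qquad(k\le m).$$

Together these give $U_m\le Ce_0^2$ uniformly in $m$, and hence the stability estimate.

The last term of (2.4) is now absolutely summable. Therefore $\sum\|q^k\|^2$ and $\sum\langle\lambda^k,p^k\rangle$ are at most $Ce_0^2$, and $\|z^k\|$ converges. In particular, the errors $u^k$ and $p^k=Au^{k+1}-q^k$ tend to zero. By (2.3) and closedness of $\partial G$, every cluster point of $x^k$ is a saddle-point. Choosing one of them as $x^*$ gives $z^k\to0$.

Finally,

$$\mathfrak G_{x^*}(x^k)=\tfrac12\|u^k\|^2+rG_0(p^k)\le\tfrac12\|u^k\|^2+r\langle\lambda^k,p^k\rangle.$$

These terms have sum at most $Ce_0^2$, and convexity gives the ergodic rate. $\square$

**Remark 2.1.** Using only $\|K\|\le d/n$ in (2.4) gives convergence for $n>2dr$. The gain comes from the second inequality in (2.2), which restricts the phase of $\langle Ku,u\rangle$. Multipliers such as $1+\kappa\delta$ and the truncation argument go back to Popov, Tsypkin, and Zames and Falb [14]. See [7, 10] for control methods of this kind in optimization.

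## 3 Sharpness of the bound on the penalty parameter

From now on $A=\nabla$ and $d=4$, so $\mu_n=1/(4h\kappa n^2)$. We fix $\rho$ and let $n\to\infty$. All asymptotic statements are uniform in $0<\mu\le\mu_n$.

We use the grids $\Omega_M=\{x\in\mathbb Z^2:|x_1|,|x_2|\le M\}$, where $x$ is red if $x_1+x_2$ is even. The quarter turn $\Theta(x_1,x_2)=(-x_2,x_1)$ preserves colours. Hence $T$, $D$ and $K$ preserve

$$\mathcal V=\{v:v\circ\Theta=iv\}.$$

Let $\mathcal W\supset\nabla\mathcal V$ be the corresponding space of fields on oriented edges. Elements of $\mathcal V$ have mean zero. If $v,v'$ both lie in $\mathcal V$, or both in $\mathcal W$, then $\langle v,\overline{v'}\rangle=0$, because rotation multiplies this number by $i^2$.

**Theorem 3.1.** *Let $\varepsilon>0$. For all sufficiently large $n$ and every $r\ge(1+\varepsilon)r_n$, there is a convex quadratic $G$ such that (rgADMM) on $\Omega_n$, with $f=0$, has an orbit along which $u^k$ does not converge.*

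*Proof.* We construct a mode in $\mathcal V\times\mathcal W\times\mathcal W$ with $|\zeta|=1$ and $\omega$ real and positive.

Let $e\in\mathcal V$ solve $Te=(1-s)De$ with $1-s$ minimal and $\langle De,e\rangle=4$. The test function $x_1+ix_2$ shows that $1-s=O(n^{-2})$. Consequently $\|\nabla e\|^2=O(n^{-2})$, and summation along rows and columns gives

$$\sum_{\partial\Omega_n}|e|^2\le C\big(n^{-1}\|e\|^2+n\|\nabla e\|^2\big)=o(1).$$

Since $D=4+\mu$ at interior pixels, $\|e\|\to1$. The eigenvalue equation reads $We_B=sD_Re_R$ and $W^*e_R=sD_Be_B$. It implies $Ee_B=s^2e_B$ and $\langle D_Re_R,e_R\rangle=\langle D_Be_B,e_B\rangle=2$.

Take

$$t=n^{-1/4},\qquad\theta=\frac1{8h\kappa nt},\qquad u=(1-it)e_R+(1+it)e_B.$$

Then $\|u\|\to1$ and

$$\|\nabla u\|^2=4(1-s)+4t^2(1+s)-\mu\|u\|^2\sim8t^2,\qquad w=\frac{2s\,g_n(s^2)}n(1+it)^2.$$

By (2.1), $g_n(s^2)\to1$. Thus $\eta=-\mu\|u\|^2-\delta w$ satisfies

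$$\operatorname{Re}\eta=2\mu_n-\mu+o(n^{-2}),\qquad\operatorname{Im}\eta=O(\theta/n).$$

By Poincaré's inequality, the least-norm solution of $\nabla^*y=-(\mu u+\delta Ku)$ has norm $O(n\mu+\theta)=o(t)$. It lies in $\mathcal W$. Also $\mathcal W\cap\ker\nabla^*\ne\{0\}$: combine the circulations around four rotated grid cells with weights $1,i,-1,-i$. Adding a multiple of this field, we can arrange

$$\|y\|^2=\|\nabla u\|^2-\frac{(1-2hc)\operatorname{Im}\eta}{h\sin\theta}\sim8t^2.$$

Define $p,\lambda\in\mathcal W$ by (2.6). We obtain a mode. By (2.7), $\omega$ is real and

$$|1+2\sigma|^2\omega=2\mu_n-\mu-16h\kappa\theta^2t^2+o(n^{-2})=\mu_n-\mu+o(n^{-2})>0.$$

For real $v\in Y$, put $G(v)=r|\langle v,\lambda\rangle|^2/\omega$. The origin is a saddle-point, and $G_0=G/r$ has gradient $2\operatorname{Re}(\langle v,\lambda\rangle\lambda)/\omega$. Since $\langle\bar p,\lambda\rangle=0$, this gradient maps $\operatorname{Re}(\zeta^kp)$ to $\operatorname{Re}(\zeta^k\lambda)$. The real part of the mode is therefore an orbit. Along it, $\|u^{k+1}-u^k\|=|\delta|\|u\|/\sqrt2$ is a positive constant. $\square$

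Theorems 2.1 and 3.1 together answer the question of the introduction.

**Corollary 3.1.** *Let $n_*(r,\rho)$ be the least integer such that, for all $n\ge n_*$, (rgADMM) converges on every grid, from every starting point, for every problem (1.1) with a saddle-point. Then*

$$n_*(r,\rho)\sim\rho\sqrt{\frac r{2(2-\rho)}}\qquad(r\to\infty).$$

## 4 Applications to TV denoising

The regularizer in Theorem 3.1 was designed for the iteration. We now fix the regularizer and design the image. The anisotropic model has $G(p)=\alpha\sum_e|p_e|$, summed over edges. The isotropic model, used in [12], has $G(p)=\alpha\sum_x|p(x)|$, where $p(x)$ collects the forward edges at the pixel $x$.

**Theorem 4.1.** *Fix $\rho\in(0,2)$ and $\alpha>0$. For all sufficiently large $n$ there is a square grid with the following properties.*

1. *For the anisotropic model, there are an image $f$, a penalty $r\in[r_n,145r_n]$ and a starting point for which $u^k$ does not converge.*
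2. *For either model and every $r\ge145r_n$, there is an image with an unstable saddle-point. The iteration, as a map of $(u,p+\bar\lambda/r)$, is smooth near this point, and its derivative has spectral radius greater than $1$.*

### 4.1 The test image

The image has four flat chambers that interlock like combs. Long channels connect them to a flat background. Neighbouring combs contain different proportions of red and black pixels, which lets $K$ amplify an oscillation rotating through the chambers. This resembles flutter caused by circulatory forces in mechanics [6].

Use the coordinates $(a,b)=(x_1+x_2,x_2-x_1)$. Pixels are the pairs with $a\equiv b\pmod2$, red pixels have even $a$, and $\Theta(a,b)=(-b,a)$. The forward neighbours of $(a,b)$ are $(a+1,b\pm1)$. Choose odd integers $m$ and $\Lambda$ with

$$\ell:=11m\sim n^{3/5},\qquad\Lambda\sim\frac{99n^2}{\nu_0^2\ell^2},\qquad\nu_0:=\frac\rho{4(2-\rho)}.$$

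Then $\sqrt n\ll\ell\ll\Lambda\ll\ell^2$ and $\ell^3+\Lambda^2=o(n^2)$. We work on $\Omega_{2\Lambda}$.

A *wall* is the set of pixels of a rectangle in the $(a,b)$-plane, with the corners of the rectangle omitted. Let $\mathcal B$ be the union of the following walls and their rotations:

- the centre $[-18,18]^2$;
- the frame pieces $[\ell,\ell+7]\times\pm[2,\ell+7]$;
- the channel walls $[\ell,\Lambda]\times\pm[2,9]$;
- the partitions $[11j,11j+7]\times[11,\ell-11]$ for $1\le j<m$;
- the links $[11j,11j+18]\times I_j$ for $1\le j<m$, where $I_j=[11,18]$ for even $j$ and $I_j=[\ell-18,\ell-11]$ for odd $j$.

Call an edge *flat* if both ends lie outside $\mathcal B$, and a *jump edge* otherwise. Let $J$ be the coordinate projection onto the jump edges, and put

$$L_J=\nabla^*J\nabla,\qquad L_F=\nabla^*(I-J)\nabla.$$

The complement of $\mathcal B$ consists of four chambers inside the frame, four channels, and the exterior. Channel $0$ is $\{\ell<a<\Lambda,\ |b|\le1\}$. It runs from $x_{\rm in}=(\ell+1,0)$, next to chamber $0$, to $x_{\rm out}=(\Lambda-1,0)$. Chambers and channels $1,2,3$ are the images under $\Theta,\Theta^2,\Theta^3$. In the first quadrant, the gap $11j+8\le a\le11j+10$ belongs to chamber $0$ for odd $j$ and to chamber $1$ for even $j$.

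Let $\varphi(a)$ be the $22$-periodic function that equals $i$ at $8,9,10$, equals $1$ at $19,20,21$, and is affine in between. Define $\Phi\in\mathcal V$ as follows. It equals $1$ on chamber $0$, decreases affinely in $a$ from $1$ at $x_{\rm in}$ to $0$ at $x_{\rm out}$, and equals $\varphi(a)$ on the partitions of the first quadrant. Extend it by rotation, and set it to zero elsewhere. Then $\Phi=\varphi(a)$ at all but $O(\ell)$ pixels of $\{0<a,b<\ell\}$.

Write $S=2\ell^2$, which is asymptotically the number of pixels inside the frame.

**Lemma 4.1.** *We have*

$$\|\Phi\|^2\sim\frac{217}{297}S,\qquad\langle L_J\Phi,\Phi\rangle\sim\frac{n^2}{\nu_0^2}\langle L_F\Phi,\Phi\rangle\sim\frac4{99}S,\qquad\frac nS\langle K\Phi,\Phi\rangle\to\Big(1-\frac i{99}\Big)^2.$$

*Proof.* The averages of $|\varphi(a)|^2$ and $2|\varphi(a+1)-\varphi(a)|^2$ over a period are $217/297$ and $4/99$. The channels and the exceptional pixels contribute $O(\Lambda)=o(S)$ to $\|\Phi\|^2$ and $\langle L_J\Phi,\Phi\rangle$. Each channel has two edges per unit step in $a$, so $\langle L_F\Phi,\Phi\rangle\sim8/\Lambda$. This proves all assertions but the last.

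Let $\varphi_R,\varphi_B$ be the averages of $\varphi$ over even and odd $a$. Their sum is $1+i$. Over one period,

$$\sum(-1)^a\varphi(a)=\tfrac14\sum(-1)^a\big(2\varphi(a)-\varphi(a-1)-\varphi(a+1)\big)=\frac{i-1}9.$$

Hence $\varphi_R=\frac{1+i}2(1+\frac i{99})$ and $\varphi_B=\frac{1+i}2(1-\frac i{99})$.

Let $Q$ be the set of black pixels with $0<a,b<\ell$. We claim that

$$\|g_n(E)(\varphi1_Q)-\varphi_B1_Q\|=o(\ell). \tag{4.1}$$

We use the spectral theorem for $E$. The $D_B$-norm is uniformly equivalent to the Euclidean norm, and $E=(4+\mu)^{-2}W^*W$ away from the boundary.

The function $(\varphi-\varphi_B)1_Q$ is a fixed linear combination of $v_j=e^{i\pi ja/11}1_Q$ for $1\le j\le10$. With $t_j=\cos^2(\pi j/11)<1$, we have $\|(E-t_j)v_j\|=O(\sqrt\ell)$. By (2.1), $g_n(t)\le o(1)+C|t-t_j|$ on $[0,1]$. Thus $\|g_n(E)v_j\|=o(\ell)$.

For the constant part, take a cutoff $v$ supported in $Q$ that rises from $0$ to $1$ over a distance $n^{11/20}$. Then $\|v-1_Q\|=o(\ell)$ and $\langle D_B(I-E)v,v\rangle=O(\ell^2n^{-11/10})$. Since $(1-g_n(t))^2\le n(1-t)$, we get $\|g_n(E)v-v\|=o(\ell)$. This proves (4.1).

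The operator $W$ sums over four neighbours, and half of the pixels are red. By (4.1) and rotation, $n\langle K\Phi,\Phi\rangle=2S\varphi_B\bar\varphi_R+o(S)$. $\square$

Let $\mathcal V_1$ consist of the elements of $\mathcal V$ supported in $\mathcal B$. Let $\mathcal V_2$ consist of those that vanish on $\mathcal B$ and satisfy $v(x_{\rm in})=v(x_{\rm out})$. Then $\mathcal V$ is the direct sum of $\mathbb C\Phi$, $\mathcal V_1$ and $\mathcal V_2$. Clearly $L_F\mathcal V_1=0$, and summation along the channels gives $L_F\Phi\perp\mathcal V_2$.

**Lemma 4.2.** *We have $\|v\|^2\le C\langle L_Jv,v\rangle$ on $\mathcal V_1$, and $\|v\|^2\le o(n^2)\langle L_Fv,v\rangle$ on $\mathcal V_2$.*

*Proof.* The first bound holds because every pixel of $\mathcal B$ is within bounded distance of its complement.

Let $v\in\mathcal V_2$ and $\mathcal E=\langle L_Fv,v\rangle$. Apart from finitely many attached pixels, the exterior is a union of a fixed number of axis-parallel or diagonal rectangles. They can be chosen with sides comparable to $\Lambda$ and connected through overlaps of area comparable to $\Lambda^2$. By symmetry, $v$ has mean zero on the exterior. Poincaré's inequality therefore bounds its squared norm there by $C\Lambda^2\mathcal E$.

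Values of $v$ joined by a flat path of length $l$ differ by at most $\sqrt{l\mathcal E}$. At least $\ell^2$ exterior pixels are joined to $x_{\rm out}$ by flat paths of length $O(\ell)$. Hence

$$\ell^2|v(x_{\rm in})|^2=\ell^2|v(x_{\rm out})|^2\le C(\Lambda^2+\ell^3)\mathcal E.$$

The $O(\ell^2)$ pixels of chamber $0$ are joined to $x_{\rm in}$ by flat paths of length $O(\ell)$. The $O(\Lambda)$ pixels of channel $0$ are joined to it by flat paths of length $O(\Lambda)$. Summing gives $\|v\|^2\le C(\Lambda^2+\ell^3)\mathcal E$. $\square$

### 4.2 The unstable mode

*Proof of Theorem 4.1.* Given $u^*$, set $p^*=\nabla u^*$, let $\bar\lambda^*$ be the least-norm element of $\partial G(p^*)$, and put $f=u^*+\nabla^*\bar\lambda^*$. This is a saddle-point for every $r$.

**The anisotropic case.** Let $u^*$ vanish outside $\mathcal B$ and take distinct nonzero values on $\mathcal B$. Soft shrinkage is affine near the saddle-point, so small errors satisfy $p^k=Jz^k$ exactly.

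Parametrize $\zeta$ by

$$\frac\sigma{1+\sigma}=-\frac{i\nu}n,\qquad\nu\in\mathbb C,\quad|\nu-\nu_0|\le\nu_0/2.$$

With $p=Jz$, the first equation of (2.5) gives $z=(J+\sigma)^{-1}\nabla u$. The second becomes

$$\mathcal Zu=0,\qquad\mathcal Z=L_J-\frac{n^2}{\nu^2}L_F+\frac{in}\nu(\mu I+\delta K). \tag{4.2}$$

The operator $\mathcal Z$ preserves $\mathcal V$, and its last term has norm $O(1/n)$.

We look for $u=\Phi+v_1+v_2$ with $v_j\in\mathcal V_j$, and first impose $\mathcal Zu\perp\mathcal V_1\oplus\mathcal V_2$. By Lemma 4.2, the compressions of $\mathcal Z$ to $\mathcal V_1$ and $\mathcal V_2$ have inverses of norm $O(1)$ and $o(1)$, respectively. The off-diagonal blocks are $O(1)$.

The projection of $\mathcal Z\Phi$ onto $\mathcal V_2$ is $O(\ell)$. Its projection onto $\mathcal V_1$ is $o(\ell)$, because $\Phi$ is bounded and discretely harmonic at all but $O(\Lambda)$ pixels of $\mathcal B$. Block elimination thus gives a unique solution, with $\|v_1\|+\|v_2\|=o(\ell)$. It is holomorphic in $\nu$ and continuous in $\mu$.

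By Lemma 4.1, the remaining equation is

$$0=\langle\mathcal Zu,\Phi\rangle=\frac{4S}{99}\Big(1-\frac{\nu_0^2}{\nu^2}+o(1)\Big),$$

uniformly on the disc. By Rouché's theorem it has exactly one root. This root satisfies $\nu=\nu_0+o(1)$ and depends continuously on $\mu\in(0,\mu_n]$.

We determine $|\zeta|$ from (2.4), applied to the real and imaginary parts of the mode. Since $\langle\lambda,p\rangle=0$,

$$\frac{|\zeta|^2-1}{2\rho}\|z\|^2=-\operatorname{Re}\big(\delta\langle Ku,u\rangle\big)-\Big(1-\frac\rho2\Big)\|\sigma z\|^2-\mu\|u\|^2.$$

We have $n\delta\to-i\rho\nu_0$, $\|K\|\le4/n$ and $\|u-\Phi\|=o(\ell)$. By Lemma 4.1, the first term on the right is therefore asymptotic to $2\rho\nu_0S/(99n^2)$. Pairing (4.2) with $u$ gives

$$\|\sigma z\|^2=\langle L_Fu,u\rangle+\frac{|\nu|^2}{n^2}\langle L_Ju,u\rangle\sim\frac{8\nu_0^2S}{99n^2}.$$

Using $4(2-\rho)\nu_0=\rho$ and $\rho\nu_0/n^2=\mu_n/2$, we arrive at

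$$\frac{|\zeta|^2-1}{2\rho}\|z\|^2=\frac S{198}\Big(\mu_n-\frac{434}3\mu+o(n^{-2})\Big).$$

Since $434/3<145$, we have $|\zeta|>1$ for all $r\ge145r_n$. This proves the second assertion for the anisotropic model.

At $r=r_n$ we have $|\zeta|<1$. So some intermediate $r$ gives $|\zeta|=1$ with $\zeta\ne1$; a continuation step of this kind is also used in [13]. A small multiple of the real part of this mode stays in the region where the iteration is affine. It is an exact orbit, and $\|u^{k+1}-u^k\|$ is a positive constant along it. This proves the first assertion.

**The isotropic case.** At the saddle-point, the derivative of the shrinkage map is zero at pixels with $p^*(x)=0$. At other pixels it has eigenvalue $1$ along $p^*(x)$, and eigenvalue $|p^*(x)|/(|p^*(x)|+\alpha/r)$ in the orthogonal direction. By continuity of the spectrum, it suffices to find images $u^*$ for which this derivative tends to $J$.

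Call a pixel of $\mathcal B$ *special* if it is the only forward neighbour in $\mathcal B$ of some pixel outside $\mathcal B$. Thus $(a,b)\in\mathcal B$ is special exactly when, for one choice of sign, both $(a-1,b\pm1)$ and $(a,b\pm2)$ lie outside $\mathcal B$. We need two facts.

First, no pixel has two special forward neighbours. Otherwise these would form a maximal run of two pixels of $\mathcal B$ on a line $a=\text{const}$. But every wall that meets such a line does so in at least three consecutive pixels.

Second, every special pixel has a non-special forward neighbour in $\mathcal B$. Let $(a,b)$ be special, say with the plus sign, and let it lie in the wall $[a_1,a_2]\times[b_1,b_2]$. Then $b\ge b_2-2$. Also $a<a_2$, since otherwise $b<b_2$ and $(a-1,b+1)$ would lie in the wall. As $b_2-b_1\ge7$, the wall contains $(a+1,b-1)$ and both of its backward neighbours. So $(a+1,b-1)$ is not special.

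Now let $u^*$ equal $0$ outside $\mathcal B$ and $\epsilon$ at special pixels. At the other pixels of $\mathcal B$, let it take distinct positive integer multiples of $1/\epsilon$. Then:

- at a pixel with no forward jump edge, $p^*(x)=0$;
- at a pixel with exactly one, $p^*(x)$ has length $\epsilon$ and is supported on that edge;
- at a pixel with two, the two facts show that $|p^*(x)|\to\infty$ as $\epsilon\to0$.

Hence the derivative tends to $J$ as $\epsilon\to0$, which completes the proof. $\square$

## 5 Conclusions

Three red-black half-sweeps make relaxed ADMM converge for every penalty parameter. With an even number $2n$ of half-sweeps, the admissible penalties extend asymptotically to exactly $2(2-\rho)n^2/\rho^2$. Overrelaxation therefore makes symmetry more valuable: passing from $\rho=1$ to the value $\rho=1.9$ used in [12] multiplies the asymptotically required number of sweeps by about six.

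Some questions remain open. Theorem 2.1 does not cover $n\le3$ or the lexicographic ordering. For TV we determine the threshold only up to the factor $145$. In the isotropic case we prove instability, but we do not construct a non-convergent orbit.

## References

1. K. Bredies, H. Sun, Preconditioned Douglas–Rachford algorithms for TV- and TGV-regularized variational imaging problems, *J. Math. Imaging Vision* 52 (2015).
2. K. Bredies, H. Sun, A proximal point analysis of the preconditioned alternating direction method of multipliers, *J. Optim. Theory Appl.* 173 (2017).
3. C. Chen, B. He, Y. Ye, X. Yuan, The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, *Math. Program.* 155 (2016).
4. J. Eckstein, D. P. Bertsekas, On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators, *Math. Program.* 55 (1992).
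5. T. Goldstein, S. Osher, The split Bregman method for L1-regularized problems, *SIAM J. Imaging Sci.* 2 (2009).
6. O. N. Kirillov, *Nonconservative Stability Problems of Modern Physics*, De Gruyter, 2013.
7. L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).
8. M. Li, D. Sun, K.-C. Toh, A convergent 3-block semi-proximal ADMM for convex minimization problems with one strongly convex block, arXiv:1410.7933.
9. Y. Liu, Y. Xu, W. Yin, Acceleration of primal-dual methods by preconditioning and simple subproblem procedures, arXiv:1811.08937.
10. R. Nishihara, L. Lessard, B. Recht, A. Packard, M. I. Jordan, A general analysis of the convergence of ADMM, *Proc. ICML* (2015).
11. S. Setzer, Operator splittings, Bregman methods and frame shrinkage in image processing, *Int. J. Comput. Vision* 92 (2011).
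12. H. Sun, Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces with applications to imaging, arXiv:1611.04801.
13. K. Xu, X. Wang, AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block, arXiv:2608.14396.
14. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).
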